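# Accelerating Coordinate-Free Explicit Methods for Equilibrium Problems in Hilbert Spaces Costs an Exponential Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sensitive to its starting point an explicit method must be in order to outperform the gradient method. The methods considered are deterministic. They move from the starting point along linear combinations of operator values, with coefficients that are arbitrary functions of the inner products of those values. For $\mu$-strongly monotone, $1$-Lipschitz operators, the gradient method halves the distance to the solution in about $K=\mu^{-2}$ evaluations. For gradient operators it needs about $K=\mu^{-1}$. Let $12\sqrt K\le N\le K$, and let the space have dimension at least $N+4$. For both classes we prove that, among methods that halve the distance in $N$ evaluations, the least worst-case Lipschitz constant of the map from starting point to output is $\exp(\Theta(K/N))$, up to a constant factor. In the same model, no method has a smaller worst-case Lipschitz constant than the gradient method. The lower bounds are allowed to use arbitrarily close starting points.

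*Key words and phrases.* equilibrium problem; fixed point problem; extragradient method; inertia; stability; lower bound.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$. The equilibrium problem for a bifunction $\mathcal L$ asks for $p\in\mathcal D$ with

$$\mathcal L(p,y)\ge0\quad\text{for all }y\in\mathcal D.\tag{1.1}$$

Its basic instance is $\mathcal L(x,y)=\langle F(x),y-x\rangle$ with $F$ monotone and Lipschitz. We normalize the Lipschitz constant to $1$. Problem (1.1) is often studied together with the fixed point problem for a mapping $\mathcal T$, and many recent algorithms add inertial or anchoring terms in order to gain speed.

In 2026, Amir et al. [1] proposed one such algorithm for a pseudomonotone $\mathcal L$ and a quasi-nonexpansive $\mathcal T$. For the basic instance with $\mathcal D=\mathcal X$, it reads

$$\begin{cases}
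t_n=u_n\ \ (n\text{ even}),\qquad t_n=u_n+\theta(u_n-u_{n-1})\ \ (n\text{ odd}),\\
v_n=t_n-\delta_nF(t_n),\qquad z_n=t_n-\delta_nF(v_n),\\
u_{n+1}=(1-\tau_n)z_n+\tau_n\mathcal Tz_n,
\end{cases}\tag{1.2}$$

with self-adaptive $\delta_n$. The inertial term is offered as a source of faster convergence. It is applied only at every second step, a device from [2, 3] that keeps the even iterates Fejér monotone. The aim is a method that is both fast and well behaved. We ask how far these two aims are compatible.

In 1960, Zarantonello [4] observed that $I-\mu F$ is a contraction with factor $\sqrt{1-\mu^2}$ when $F$ is $\mu$-strongly monotone. Extragradient-type methods [5, 6] reduce the cost of halving the distance to the solution from order $\mu^{-2}$ to order $\mu^{-1}$. For gradient operators, inertia [7, 8] reduces it from $\mu^{-1}$ to $\mu^{-1/2}$. These improvements compare one run with the solution. Unlike the contraction estimate, they do not compare two runs with each other.

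For a nonexpansive $\mathcal T$, nothing has to be given up. Halpern's iteration has residual $O(1/N)$ [9], and its output is a nonexpansive function of the starting point. Anchored extragradient methods [10, 11] attain the same rate for monotone operators, so one may hope for the same stability.

Negative results are known for particular methods. Consistent explicit Runge–Kutta schemes are not nonexpansive on all monotone problems [12], and some fail even for convex gradients [13]. The extragradient step is examined in [14]. In 2021, Attia and Koren [15] proved that Nesterov's method can amplify a change of starting point exponentially. In the other direction, regularization combines nearly optimal speed with stability against perturbations whose size is fixed in advance [16, 17]. These results leave open whether some other accelerated method is stable against perturbations of every size.

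We settle this question for the *explicit methods* of Algorithm 3.1 below. These are deterministic and coordinate-free, and their parameters may be negative, unbounded, adaptive or discontinuous. Put $K=\mu^{-2}$ for strongly monotone operators and $K=\mu^{-1}$ for strongly monotone gradients. In dimension at least $N+4$, we prove the following.

(a) Among explicit methods with $N$ evaluations, the gradient method has exactly the smallest worst-case Lipschitz constant (Theorem 3.1).

(b) Let $\mu\le1/4$ and $\sqrt K\le N\le K$. An explicit method that always halves the distance to the solution has worst-case Lipschitz constant at least $\frac1{20}\exp(10^{-6}K/N)$ (Theorem 3.2). Thus a speed-up by the factor $K/N$ costs a Lipschitz constant exponential in that factor.

(c) For $N\ge12\sqrt K$, the constant $\exp(40K/N)$ is attainable, even with constraints (Theorem 3.3). For gradients it is attained by applying inertia periodically.

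(d) The same law holds for residuals of monotone operators and for values of convex functions. In particular, no explicit formula is nonexpansive and controls the residual as the resolvent does (Corollaries 3.1 and 3.2).

Several ingredients have precedents. Prescribing different Jacobians at different evaluation points is a classical device in the theory of B-stability [12]. Reducing adaptive methods to polynomials by means of a spectral measure goes back to Nemirovsky [18]. Multiplicative noise is known to obstruct acceleration [19]. The constants in (a) are known to be optimal *convergence* rates on larger classes, defined by inequalities involving the solution alone [20, 21]. To our knowledge, the new steps are a perturbation that leaves unchanged every inner product the method can observe, and the use of a polynomial bound on the whole complex plane to convert speed into sensitivity.

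Section 2 collects definitions and known facts. Section 3 contains the proofs, and Section 4 discusses their scope.

## 2. Preliminaries

We write $P_{\mathcal D}$ for the metric projection and $B(v,\rho)$ for an open ball.

**Definition 2.1.** For $0\le\mu<1$, let $\mathcal M_\mu$ be the class of operators $F:\mathcal X\to\mathcal X$ that have a zero and satisfy

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\|x-y\|.$$

Let $\mathcal G_\mu$ consist of the gradients in $\mathcal M_\mu$.

For $\mu>0$, the two inequalities already imply that $F$ has exactly one zero.

**Definition 2.2.** Suppose that a method sends an operator $F$ and a starting point $x$ to $S_F(x)$. Its *sensitivity* on a class of operators is

$$\Lambda=\sup_F\ \sup_{x\ne x'}\frac{\|S_F(x)-S_F(x')\|}{\|x-x'\|}.$$

For $\mu>0$, its *rate* is the least $\gamma\in[0,\infty]$ such that $\|S_F(x)-p\|\le\gamma\|x-p\|$ for every $F$ in the class and every $x$, where $F(p)=0$.

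**Lemma 2.1** ([7, 8, 22]). *Let $f$ be convex with $1$-Lipschitz gradient. Then $G=P_{\mathcal D}(I-\nabla f)$ is nonexpansive, and*

$$2\big(f(Gy)-f(x)\big)\le\|y-x\|^2-\|Gy-x\|^2\qquad(x\in\mathcal D,\ y\in\mathcal X).$$

*If $\nabla f\in\mathcal G_\mu$, then $I-\frac2{1+\mu}\nabla f$ is $\frac{1-\mu}{1+\mu}$-Lipschitz.*

**Lemma 2.2** ([9]). *Let $\mathcal T$ be nonexpansive with a fixed point $p$. If $h_0=x$ and $h_{k+1}=\frac1{k+2}x+\frac{k+1}{k+2}\mathcal Th_k$, then $\|h_k-\mathcal Th_k\|\le2\|x-p\|/(k+1)$.*

**Lemma 2.3** ([11]). *Let $F\in\mathcal M_0$, $F(p)=0$ and $0<\delta\le1$. Define*

$$a_k=\frac{u_0+ku_k}{k+1},\qquad y_k=a_k-\frac{k\delta}{k+1}F(u_k),\qquad u_{k+1}=a_k-\delta F(y_k).\tag{2.1}$$

*Then $\|F(u_n)\|\le2\|u_0-p\|/(\delta n)$ for $n\ge1$.*

This is the result of [11] with $1/\delta$ used as the Lipschitz constant. It is stated there in finite dimension. The general case follows by projecting $F$ onto the span of $p$, $u_0$ and the finitely many values involved.

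**Lemma 2.4.** *Given $v_0$ in a Hilbert space and $\rho>0$, there is a smooth function $\chi$ with values in $[0,1]$ and bounded Lipschitz gradient, equal to $1$ on $B(v_0,\rho)$ and to $0$ outside $B(v_0,2\rho)$. For a vector $h$, the gradient of $v\mapsto\chi(v)\langle h,v-v_0\rangle$ equals $h$ on $B(v_0,\rho)$ and vanishes outside $B(v_0,2\rho)$. Its supremum norm and Lipschitz constant tend to $0$ as $h\to0$.*

*Proof.* Take a suitable smooth function of $\|v-v_0\|^2$. The first two derivatives of the product are bounded by a constant times $\|h\|$. ∎

We call this gradient a *correction by $h$ near $v_0$*.

## 3. Main Results

**Assumption 3.1.** *The integer $N\ge1$ is the number of evaluations, and $\dim\mathcal X\ge N+4$. Infinite dimension is allowed.*

**Algorithm 3.1** (general explicit method).

**Initialization:** Set $y_0=x$.

**STEP 1:** For $j=1,\dots,N$, compute

$$y_j=x-\sum_{i<j}c_{ji}F(y_i),$$

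where each $c_{ji}$ is a prescribed real function of the Gram matrix $\big(\langle F(y_k),F(y_l)\rangle\big)_{k,l<j}$.

**STEP 2:** Return $S_F(x)=y_N$.

The coefficient functions need no regularity. They may depend on $N$, on $\mu$ and on the desired accuracy. A method that stops early is included by repeating its output.

Scheme (1.2) with $\mathcal T=I$ and $u_0=u_1=x$ has this form, including the step size rule of [1]. So do the usual unconstrained extragradient, optimistic, inertial and Anderson schemes, and methods anchored at $x$. A lower bound for these problems applies a fortiori to methods for (1.1) that reduce to Algorithm 3.1 on the unconstrained basic instance.

The first lemma compares a linear recursion with a random one.

**Lemma 3.1.** *Let $n\le N$, and let $b_{ji}$, $0\le i<j\le n$, be real numbers. Let $\lambda_0,\lambda_1,\dots$ be independent copies of a complex random variable $\lambda$ with $|\lambda|\le1$, real mean $m$, and variance $\kappa^2=\mathbb E|\lambda-m|^2>0$. Define*

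$$q_j(z)=1-z\sum_{i<j}b_{ji}q_i(z),\qquad D_j=1-\sum_{i<j}b_{ji}\lambda_iD_i,\qquad d_j=(\mathbb E|D_j|^2)^{1/2}.$$

(i) *For all $z\in\mathbb C$, we have $|q_j(z)|\le d_j\,(1+|z-m|^2/\kappa^2)^{j/2}$.*

(ii) *Suppose that $A$ is linear, $\|A\|\le1$, and $v_j=x-\sum_{i<j}b_{ji}(Av_i+e_i)$ with $\|e_i\|\le\eta$. Then $\|v_n-q_n(A)x\|\le C\eta d_n$, where $C$ depends only on $N$ and $\kappa$.*

*Proof.* Let $\mathbf B=(b_{ji})$, a strictly lower triangular matrix. Put $(a_j)=(I+m\mathbf B)^{-1}\mathbf 1$ and $(\beta_{ji})=(I+m\mathbf B)^{-1}\mathbf B$. The latter matrix is also strictly lower triangular, and the recursions become

$$q_j=a_j-(z-m)\sum_{i<j}\beta_{ji}q_i,\qquad D_j=a_j-\sum_{i<j}\beta_{ji}(\lambda_i-m)D_i.$$

The variable $D_i$ depends only on $\lambda_0,\dots,\lambda_{i-1}$. Hence $1$ and the variables $(\lambda_i-m)D_i$ are mutually orthogonal in $L^2$, and

$$d_j^2=a_j^2+\kappa^2\sum_{i<j}\beta_{ji}^2d_i^2.\tag{3.1}$$

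Write $\omega=|z-m|^2/\kappa^2$. If (i) holds for all $i<j$, the Cauchy–Schwarz inequality gives

$$|q_j|\le|a_j|+\sum_{i<j}\kappa|\beta_{ji}|d_i\sqrt{\omega(1+\omega)^i}
\le d_j\Big(1+\omega\sum_{i<j}(1+\omega)^i\Big)^{1/2}=d_j(1+\omega)^{j/2}.$$

This proves (i).

Taking $z=0$ shows that $d_i\ge d_*:=(1+\kappa^{-2})^{-N/2}$. The errors $E_j=v_j-q_j(A)x$ satisfy

$$E_j=-\sum_{i<j}\beta_{ji}\big((A-m)E_i+e_i\big).$$

By (3.1), $|\beta_{ji}|\le d_j/(\kappa d_i)$. Therefore

$$\frac{\|E_j\|}{d_j}\le\frac1\kappa\sum_{i<j}\Big(2\frac{\|E_i\|}{d_i}+\frac\eta{d_*}\Big),$$

and (ii) follows by induction. ∎

The next lemma is the central step. It realizes the random recursion as the difference between two runs on a single operator.

**Lemma 3.2.** *Suppose Assumption 3.1 holds and $0<\mu<1$. Let an explicit method have sensitivity $\Lambda<\infty$ and rate $\gamma$ on $\mathcal M_\mu$ or on $\mathcal G_\mu$. Let $\lambda$ be a random variable with real mean $m$ and variance $\kappa^2>0$, taking two values $\lambda^\pm$ with*

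$$\operatorname{Re}\lambda^\pm>\mu,\qquad|\lambda^\pm|<1.$$

*For $\mathcal G_\mu$, assume that both values are real. Let $\nu$ be a probability measure with infinite support on the segment $[\lambda^-,\lambda^+]$. Then some polynomial $q$ satisfies*

$$q(0)=1,\qquad\|q\|_{L^2(\nu)}\le\gamma,\qquad|q(z)|\le\Lambda\Big(1+\frac{|z-m|^2}{\kappa^2}\Big)^{N/2}\quad(z\in\mathbb C).\tag{3.2}$$

*Proof.* Let $\mathbb K=\mathbb C$ for $\mathcal M_\mu$ and $\mathbb K=\mathbb R$ for $\mathcal G_\mu$. Regard $V=L^2(\nu;\mathbb K)$ and $V\oplus\mathbb K$ as real Hilbert spaces. Let $A$ be multiplication by the variable on $V$, and let $x\in V$ be the constant function $1$. Set

$$\sigma=\min_\pm\min\{\operatorname{Re}\lambda^\pm-\mu,\ 1-|\lambda^\pm|\}.$$

For $\zeta\in[\lambda^-,\lambda^+]$, the map $M_\zeta(v,w)=(Av,\zeta w)$ is $(\mu+\sigma)$-strongly monotone and has norm at most $1-\sigma$. So an operator $F$ on $V\oplus\mathbb K$ is $\mu$-strongly monotone and $1$-Lipschitz if, for each pair $\xi,\xi'$, some such $\zeta$ satisfies

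$$\|F(\xi)-F(\xi')-M_\zeta(\xi-\xi')\|\le\sigma\|\xi-\xi'\|.\tag{3.3}$$

Fix $0<\eta\le\sigma/6$.

*Step 1: a reference run with independent values.* Run the method on $V$ from $x$, beginning with the operator $A$. Whenever a new point is queried, add a correction near it that vanishes at all earlier queries. Choose it with supremum norm and Lipschitz constant at most $\eta/N$, and so that the new value lies outside the span of the earlier values. This is possible because that span has empty interior in $V$.

The result is a run on an operator $F_0=A+e$, where $e$ is a gradient with supremum norm and Lipschitz constant at most $\eta$. List the distinct queries as $v_0,\dots,v_{n-1}$, in order of first appearance, and call the output $v_n$. The vectors $g_i=F_0(v_i)$, $i<n$, are linearly independent, and

$$v_j=x-\sum_{i<j}b_{ji}g_i\qquad(0\le j\le n)$$

for some real $b_{ji}$.

This run can be replayed in the following sense. Let $\tilde F$ be an operator and $\tilde x$ a point. Suppose that vectors $\tilde g_i$ have the same Gram matrix as the $g_i$, and that

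$$\tilde F\Big(\tilde x-\sum_{i<j}b_{ji}\tilde g_i\Big)=\tilde g_j\qquad(j<n).\tag{3.4}$$

Let $U$ be the linear isometry with $Ug_i=\tilde g_i$. By induction on $k$, the run on $\tilde F$ from $\tilde x$ sees the same Gram matrices, chooses the same coefficients, and has $\tilde y_k=\tilde x+U(y_k-x)$. Hence

$$S_{\tilde F}(\tilde x)=\tilde x-\sum_{i<n}b_{ni}\tilde g_i.\tag{3.5}$$

*Step 2: two runs with the same Gram matrix.* Apply Lemma 3.1 to the numbers $b_{ji}$. Fix an outcome $\lambda_0,\dots,\lambda_{n-1}$ for which $|D_n|\ge d_n$.

Let $\Gamma$ and $\Gamma'$ be the real Gram matrices of the $g_i$ and of the $\lambda_iD_i$. Since $\Gamma$ is positive definite, so is $\Gamma-\alpha^2\Gamma'$ for small $\alpha>0$. Define

$$g_i^\alpha=\sum_k\big[\Gamma^{-1/2}(\Gamma-\alpha^2\Gamma')^{1/2}\big]_{ki}\,g_k,\qquad v_j^\alpha=x-\sum_{i<j}b_{ji}g_i^\alpha.$$

Then $g_i^\alpha\to g_i$ and $v_j^\alpha\to v_j$ as $\alpha\to0$, and the $g_i^\alpha$ have Gram matrix $\Gamma-\alpha^2\Gamma'$. For either sign, the vectors

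$$g_i^\pm=(g_i^\alpha,\ \pm\alpha\lambda_iD_i)\in V\oplus\mathbb K$$

therefore have Gram matrix exactly $\Gamma$. With $x^\pm=(x,\pm\alpha)$, we have

$$x^\pm-\sum_{i<j}b_{ji}g_i^\pm=(v_j^\alpha,\ \pm\alpha D_j).\tag{3.6}$$

*Step 3: an operator that produces both runs.* Choose $\rho$ so that the balls $B(v_i,2\rho)$, $i<n$, are disjoint, and let $\chi_i$ be the corresponding functions of Lemma 2.4. Put

$$\psi(v)=\sum_{i<n}(\lambda_i-m)\chi_i(v),$$

so that $|\psi|\le2$. Let $e_\alpha$ be the sum of the corrections by $g_i^\alpha-F_0(v_i^\alpha)$ near $v_i$. These vectors tend to $0$ with $\alpha$.

For $\varrho>0$ and $w\in\mathbb K$, define

$$R(w)=\varphi(|w|)\,w,\qquad\varphi(r)=\min\{1,\ \eta\log^+(\varrho/r)\},\qquad\varphi(0)=1.$$

Then $R(w)=w$ near $0$, $R(w)=0$ for $|w|\ge\varrho$, and $|R|\le\varrho$. For $0<|w'|\le|w|$,

$$|R(w)-R(w')-\varphi(|w|)(w-w')|\le\eta|w'|\log\frac{|w|}{|w'|}\le\eta|w-w'|.\tag{3.7}$$

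The left side vanishes when $w'=0$. Now set

$$F(v,w)=\big(F_0(v)+e_\alpha(v)+H(v,w),\ \ mw+\psi(v)R(w)\big).$$

Here $H=0$ for $\mathcal M_\mu$, and $H(v,w)=\big(\int_0^wR\big)\nabla\psi(v)$ for $\mathcal G_\mu$. In the second case $F$ is a gradient, because $A$ is self-adjoint and $(H,\psi R)$ is the gradient of $\psi(v)\int_0^wR$.

In that case we also have $|\int_0^wR|\le\varrho^2$. So in both cases we can fix $\varrho$ so small that

$$\operatorname{Lip}(H)\le\eta,\qquad\varrho\operatorname{Lip}(\psi)\le\eta.$$

Then take $\alpha$ so small that:

- $e_\alpha$ has supremum norm and Lipschitz constant at most $\eta$;
- $v_j^\alpha\in B(v_j,\rho)$ and $R(\pm\alpha D_j)=\pm\alpha D_j$ for all $j<n$.

To verify (3.3), take $\xi=(v,w)$ and $\xi'=(v',w')$ with $|w'|\le|w|$, and let $\zeta=m+\psi(v)\varphi(|w|)$. This is a convex combination of $m$ and one of the $\lambda_i$, so it lies in $[\lambda^-,\lambda^+]$. The first component of the vector in (3.3) has norm at most $3\eta\|\xi-\xi'\|$. Its second component is

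$$\psi(v)\big[R(w)-R(w')-\varphi(|w|)(w-w')\big]+\big(\psi(v)-\psi(v')\big)R(w'),$$

whose modulus is at most $3\eta\|\xi-\xi'\|$ by (3.7). Thus (3.3) holds.

On $B(v_j,\rho)$ we have $\psi=\lambda_j-m$ and $H=0$. Hence $F(v_j^\alpha,\pm\alpha D_j)=g_j^\pm$ for $j<n$. By (3.4)–(3.6),

$$S_F(x^\pm)=(v_n^\alpha,\pm\alpha D_n),\qquad\frac{\|S_F(x^+)-S_F(x^-)\|}{\|x^+-x^-\|}=|D_n|\ge d_n.\tag{3.8}$$

*Step 4: transfer to $\mathcal X$.* Since $\|F(0)\|\le2\eta$, the zero $p$ of $F$ satisfies $\|p\|\le2\eta/\mu$. Let $W$ be the real span of $x$, the $g_i$, the summand $\mathbb K$ and $p$. Then $\dim W\le N+4$.

The operator $P_WF$ on $W$ is $\mu$-strongly monotone and $1$-Lipschitz, and it is a gradient if $F$ is. It has the same zero and produces the same two runs. Embed $W$ isometrically in $\mathcal X$, and extend the operator by the identity on $W^\perp$. This gives a member of the class under consideration.

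By (3.8), it follows that

$$d_n\le\Lambda,\qquad\|v_n^\alpha\|\le\|p\|+\gamma(1+\alpha+\|p\|).$$

Let $\alpha\to0$ and apply Lemma 3.1(ii) to obtain

$$\|q_n\|_{L^2(\nu)}=\|q_n(A)x\|\le\gamma+\frac{2\eta(1+\gamma)}\mu+C\eta\Lambda.$$

By Lemma 3.1(i), $q_n$ satisfies the first and last conditions in (3.2). As $\eta\to0$, these polynomials have degree at most $N$ and are uniformly bounded on the unit disc. A subsequence converges, and its limit satisfies (3.2). ∎

Evaluating (3.2) at a single point already gives an exact result.

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $0<\mu<1$. Every explicit method has sensitivity*

$$\Lambda\ge(1-\mu^2)^{N/2}\ \text{ on }\mathcal M_\mu,\qquad\Lambda\ge\Big(\frac{1-\mu}{1+\mu}\Big)^N\ \text{ on }\mathcal G_\mu.$$

*Equality holds for the gradient method with step size $\mu$ and $2/(1+\mu)$, respectively.*

*Proof.* We may assume $\Lambda<\infty$. At $z=0$, (3.2) gives

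$$\Lambda\ge\Big(1+\frac{m^2}{\kappa^2}\Big)^{-N/2}=\Big(1-\frac{m^2}{\mathbb E|\lambda|^2}\Big)^{N/2}.$$

For $\mathcal M_\mu$, let $\lambda=m\pm i\kappa$ with equal probabilities, and let $m\downarrow\mu$ and $m^2+\kappa^2\uparrow1$.

For $\mathcal G_\mu$, let the two values tend to $\mu$ and $1$, with probabilities $1/(1+\mu)$ and $\mu/(1+\mu)$. Then $m\to2\mu/(1+\mu)$ and $\mathbb E\lambda^2\to\mu$. This gives both lower bounds.

For $F\in\mathcal M_\mu$, expanding the square shows that $I-\mu F$ is $\sqrt{1-\mu^2}$-Lipschitz. The other equality follows from Lemma 2.1. ∎

To use the rate as well, we need the fact that a polynomial which drops quickly near a point must be very large farther away.

**Lemma 3.3.** *Let $s>0$ and $r\ge3s$. Let $Q$ be a polynomial with $Q(-s)=1$ and*

$$\int_{-2r}^{2r}|Q(iy)|\,\frac{s\,dy}{\pi(s^2+y^2)}\le\frac12.$$

*Then $M:=\max_{|\zeta|\le3r}|Q(\zeta)|\ge\frac1{10}e^{r/(4s)}$.*

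*Proof.* Put $E(\zeta)=\exp\big(\frac{\zeta}{2s}+\frac{\zeta^2}{4sr}\big)$. Integrate around the rectangle $-r\le\operatorname{Re}\zeta\le0$, $|\operatorname{Im}\zeta|\le2r$. By the residue theorem,

$$\frac1{2\pi i}\oint Q(\zeta)E(\zeta)\frac{2s}{s^2-\zeta^2}\,d\zeta=E(-s)\ge e^{-1/2}.$$

On the imaginary axis $|E|\le1$, so that side contributes at most $1/2$ in modulus.

The other three sides have total length $6r$. On them we have $r\le|\zeta|\le3r$ and $|E|\le e^{-r/(4s)}$. Their contribution is at most

$$\frac{6r}{2\pi}\cdot\frac{2s}{r^2-s^2}\,Me^{-r/(4s)}\le Me^{-r/(4s)}.$$

Since $e^{-1/2}-\frac12>\frac1{10}$, the claim follows. ∎

We can now prove the main theorem. Recall that $K=\mu^{-2}$ for $\mathcal M_\mu$ and $K=\mu^{-1}$ for $\mathcal G_\mu$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $0<\mu\le1/4$ and $\sqrt K\le N\le K$. If an explicit method has rate $\gamma\le1/2$ on $\mathcal M_\mu$ or on $\mathcal G_\mu$, then its sensitivity on that class satisfies*

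$$\Lambda\ge\frac1{20}\exp\Big(10^{-6}\,\frac KN\Big).$$

*Proof.* Assume $\Lambda<\infty$. Put $s=2\mu$ for $\mathcal M_\mu$ and $s=\sqrt{2\mu}$ for $\mathcal G_\mu$, so that $1\le s\sqrt K\le2$. Let $r=1/(7200sN)$. Then

$$r\le\frac1{7200},\qquad900Nr^2=\frac r{8s}=\frac1{57600\,s^2N}\ge10^{-6}\frac KN.\tag{3.9}$$

It suffices to prove that $\Lambda\ge\frac1{20}e^{r/(8s)}$.

If $r<3s$, this follows from Theorem 3.1. Indeed, for $N\le K$ and $\mu\le1/4$ that theorem gives $\Lambda\ge(3/5)^4>e^{3/8}/20$ on both classes.

Now let $r\ge3s$. Let $Y$ have the density $s/(\pi(s^2+y^2))$, conditioned on $|Y|\le1/2$. We apply Lemma 3.2 with the following choices.

*For $\mathcal M_\mu$.* Let $\lambda=2\mu\pm i/2$ with equal probabilities, and let $\nu$ be the law of $2\mu+iY$. Put $Q(\zeta)=q(z)$ with $z=2\mu+\zeta$. For $|\zeta|\le3r$,

$$|z-m|^2/\kappa^2=4|\zeta|^2\le36r^2.$$

*For $\mathcal G_\mu$.* Let $\lambda=2\mu+\frac14$ with probability $r^2$, and $\lambda=2\mu$ otherwise. Then $m=2\mu+r^2/4$ and $\kappa^2=r^2(1-r^2)/16\ge r^2/18$. Let $\nu$ be the law of $2\mu+Y^2$. Put $Q(\zeta)=q(z)$ with $z=2\mu-\zeta^2$. For $|\zeta|\le3r$,

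$$|z-m|^2/\kappa^2\le18(10r^2)^2/r^2=1800r^2.$$

In both cases $Q(-s)=q(0)=1$ and $\mathbb E|Q(iY)|\le\|q\|_{L^2(\nu)}\le1/2$. Conditioning only increases the density on $[-2r,2r]$, so Lemma 3.3 applies. Together with (3.2) and (3.9), it yields

$$\frac1{10}e^{r/(4s)}\le\Lambda(1+1800r^2)^{N/2}\le\Lambda e^{900Nr^2}=\Lambda e^{r/(8s)}.$$

This proves the theorem. ∎

The exponent $K/N$ is attained by two schemes that also handle constraints. The first is Tseng's method [6] with a short step. The second uses the inertial rule of [7, 8], but only once every $\ell$ steps. In both we assume $N\ge12\sqrt K$.

**Algorithm 3.2** (for $\mathcal M_\mu$). Put $n=\lfloor N/2\rfloor$, $\delta=2/(n\mu)$ and $u_0=x$. For $0\le j<n$, compute

$$v_j=P_{\mathcal D}(u_j-\delta F(u_j)),\qquad u_{j+1}=v_j-\delta\big(F(v_j)-F(u_j)\big).$$

Return $u_n$.

**Algorithm 3.3** (for $\mathcal G_\mu$). Put $k=\lceil32K/N\rceil$, $\ell=\lfloor N/k\rfloor$, $G=P_{\mathcal D}(I-F)$ and $t_1=u_0=x$. For $1\le j\le k$, compute

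$$u_j=G^\ell t_j,\qquad t_{j+1}=u_j+\frac{j-1}{j+2}(u_j-u_{j-1}).$$

Return $u_k$.

For $\mathcal D=\mathcal X$, both are instances of Algorithm 3.1.

**Theorem 3.3.** *Let $0<\mu\le1/4$ and $N\ge12\sqrt K$. Let $p$ solve (1.1) with $\mathcal L(x,y)=\langle F(x),y-x\rangle$. Algorithm 3.2 for $F\in\mathcal M_\mu$, and Algorithm 3.3 for $F\in\mathcal G_\mu$, use at most $N$ evaluations and satisfy*

$$\|S_F(x)-p\|\le\tfrac12\|x-p\|,\qquad\|S_F(x)-S_F(x')\|\le e^{40K/N}\|x-x'\|.$$

*Proof.* Write $\Delta$ for the difference between corresponding quantities in two runs.

*Algorithm 3.2.* We have $n\ge N/3\ge4/\mu$, so $\delta\le1/2$. The vector $u_j-u_{j+1}-\delta F(v_j)$ lies in the normal cone to $\mathcal D$ at $v_j$. Hence $\langle\Delta u_j-\Delta u_{j+1},\Delta v_j\rangle\ge\delta\mu\|\Delta v_j\|^2$, which is equivalent to

$$\|\Delta u_{j+1}\|^2\le\|\Delta u_j\|^2-2\delta\mu\|\Delta v_j\|^2-\|\Delta u_j-\Delta v_j\|^2+\|\Delta u_{j+1}-\Delta v_j\|^2.\tag{3.10}$$

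If the second run is constant at $p$, the last term is at most $\delta^2\|u_j-v_j\|^2$. Since $1-\delta^2\ge2\delta\mu$, we obtain

$$\|u_{j+1}-p\|^2\le\|u_j-p\|^2-2\delta\mu\big(\|v_j-p\|^2+\|u_j-v_j\|^2\big)\le(1-\delta\mu)\|u_j-p\|^2.$$

The first estimate follows because $(1-\delta\mu)^n\le e^{-2}<1/4$.

For two arbitrary runs, $\|\Delta v_j\|\le(1+\delta)\|\Delta u_j\|$, and so $\|\Delta u_{j+1}-\Delta v_j\|\le\frac52\delta\|\Delta u_j\|$. By (3.10), the Lipschitz constant is at most $\exp(25n\delta^2/8)\le\exp(40K/N)$.

*Algorithm 3.3.* Write $F=\nabla f$. We have $k\le N$ and $\ell\ge N/(2k)$, so $\ell k^2\ge16K$. Sum the inequality of Lemma 2.1 over $\ell$ steps. The values of $f$ do not increase after the first step, so

$$2\ell\big(f(u_j)-f(y)\big)\le\|t_j-y\|^2-\|u_j-y\|^2\qquad(y\in\mathcal D).$$

Put $a_j=(j+1)/2$ and $f_j=f(u_j)-f(p)$. Let $w_0=x-p$ and $w_j=a_ju_j-(a_j-1)u_{j-1}-p$ for $j\ge1$. Take $y=(1-1/a_j)u_{j-1}+p/a_j$, multiply by $a_j^2$, and use convexity:

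$$2\ell\big(a_j^2f_j-a_j(a_j-1)f_{j-1}\big)\le\|w_{j-1}\|^2-\|w_j\|^2.$$

Since $a_1=1$ and $a_j(a_j-1)\le a_{j-1}^2$, summation gives

$$f(u_k)-f(p)\le\frac{2\|x-p\|^2}{\ell(k+1)^2}\le\frac{\|x-p\|^2}{8K}.\tag{3.11}$$

The left side is at least $\frac\mu2\|u_k-p\|^2$, which proves the first estimate.

Because $G$ is nonexpansive, $\|\Delta u_1\|\le\|\Delta x\|$ and $\|\Delta u_{j+1}\|\le2\|\Delta u_j\|+\|\Delta u_{j-1}\|$. The Lipschitz constant is therefore at most $3^{k-1}\le\exp(40K/N)$. ∎

The same law governs problems without strong monotonicity.

**Corollary 3.1.** *Suppose Assumption 3.1 holds and $0<\varepsilon\le1/32$. Consider either of the following requirements, imposed for all $x$ and all zeros $p$:*

(i) *$\|F(S_F(x))\|\le\varepsilon\|x-p\|$ for all $F\in\mathcal M_0$, with $K=1/(4\varepsilon^2)$;*

(ii) *$f(S_{\nabla f}(x))-f(p)\le\varepsilon\|x-p\|^2$ for all $\nabla f\in\mathcal G_0$, with $K=1/(8\varepsilon)$.*

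*If $12\sqrt K\le N\le K$, the infimum of the sensitivities of explicit methods meeting the requirement lies between $\frac1{20}\exp(10^{-6}K/N)$ and $\exp(200K/N)$.*

*Proof.* Requirement (i) gives rate at most $1/2$ on $\mathcal M_{2\varepsilon}$, and (ii) gives rate at most $1/2$ on $\mathcal G_{8\varepsilon}$. Theorem 3.2 yields the lower bounds.

For the upper bound in (ii), use Algorithm 3.3. Neither (3.11) nor its Lipschitz estimate needs strong convexity.

For (i), use (2.1) with $n=\lfloor N/2\rfloor$ and $\delta=2/(\varepsilon n)\le1$. Lemma 2.3 gives the required residual. For two runs, put $M=\max\{\|\Delta u_0\|,\|\Delta u_k\|\}$. Then $\|\Delta a_k\|\le M$, $\|\Delta y_k-\Delta a_k\|\le\delta M$ and $\|\Delta F(y_k)\|\le2M$. By monotonicity,

$$\|\Delta u_{k+1}\|^2\le M^2+2\delta\langle\Delta F(y_k),\Delta y_k-\Delta a_k\rangle+4\delta^2M^2\le(1+8\delta^2)M^2.$$

The sensitivity is thus at most $\exp(4n\delta^2)=\exp(64K/n)\le\exp(200K/N)$. ∎

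The resolvent $J=(I+F)^{-1}$ is nonexpansive and satisfies $\|F(x)\|\le2\|x-Jx\|$. No explicit formula shares these two properties.

**Corollary 3.2.** *Let $\mathcal X$ be infinite-dimensional and $C>0$. There is no explicit method such that, for every $F\in\mathcal M_0$, the map $S_F$ is nonexpansive and $\|F(x)\|\le C\|x-S_F(x)\|$ for all $x$.*

*Proof.* Suppose such a method uses $N_0$ evaluations. Every zero of $F$ is fixed by $S_F$. Applying $k$ steps of Halpern's iteration to $S_F$ gives an explicit method with $kN_0$ evaluations and sensitivity at most $1$. By Lemma 2.2, it meets requirement (i) with $\varepsilon=2C/(k+1)$.

Apply Corollary 3.1 with $N=\max\{kN_0,\lceil12\sqrt K\rceil\}$. Since $K/N\to\infty$ as $k\to\infty$, the lower bound eventually exceeds $1$, a contradiction. ∎

## 4. Conclusion

For deterministic coordinate-free explicit methods in high dimension, a large speed-up over the gradient method forces a worst-case Lipschitz constant exponential in the speed-up. This is sharp up to the constant in the exponent. In particular, residual $O(1/N)$ on monotone Lipschitz problems, or error $O(1/N^2)$ on smooth convex problems, forces sensitivity $e^{\Omega(N)}$. No choice of inertia, anchoring at the starting point or adaptive step size within Algorithm 3.1 avoids this. Monotone equilibrium problems differ in this respect from nonexpansive fixed point problems, where Halpern's iteration is both fast and nonexpansive.

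The lower bounds have three limitations. The operator constructed depends on the method. Randomized methods, and methods that use function values or fixed coordinates, are not covered. Finally, we give no lower bound on the distance between the two starting points, so the results are consistent with stability at a prescribed scale [16, 17]. The exact cost of stability up to a given additive tolerance is not determined here.

## References

[1] F. Amir et al., Convergence Analysis of Altered Inertial Subgradient Extragradient Method for Solving Equilibrium and Fixed Point Problems in Hilbert Spaces, Int. J. Anal. Appl. 24 (2026), 221.

[2] Z. Mu, Y. Peng, A Note on the Inertial Proximal Point Method, Stat. Optim. Inf. Comput. 3 (2015), 241–248.

[3] F. Iutzeler, J. Malick, On the Proximal Gradient Algorithm with Alternated Inertia, J. Optim. Theory Appl. 176 (2018), 688–710.

[4] E.H. Zarantonello, Solving Functional Equations by Contractive Averaging, Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

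[5] G.M. Korpelevich, An Extragradient Method for Finding Saddle Points and Other Problems, Ekon. Mat. Metody 12 (1976), 747–756.

[6] P. Tseng, A Modified Forward-Backward Splitting Method for Maximal Monotone Mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[7] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[8] A. Beck, M. Teboulle, A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems, SIAM J. Imaging Sci. 2 (2009), 183–202.

[9] F. Lieder, On the Convergence Rate of the Halpern-Iteration, Optim. Lett. 15 (2021), 405–418.

[10] T. Yoon, E.K. Ryu, Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm, ICML, 2021.

[11] S. Lee, D. Kim, Fast Extra Gradient Methods for Smooth Structured Nonconvex-Nonconcave Minimax Problems, NeurIPS, 2021.

[12] E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, 1996, Section IV.12.

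[13] J.M. Sanz-Serna, K.C. Zygalakis, Contractivity of Runge–Kutta Methods for Convex Gradient Systems, SIAM J. Numer. Anal. 58 (2020), 2079–2092.

[14] E. Gorbunov, N. Loizou, G. Gidel, Extragradient Method: $O(1/K)$ Last-Iterate Convergence for Monotone Variational Inequalities and Connections with Cocoercivity, AISTATS, 2022.

[15] A. Attia, T. Koren, Algorithmic Instabilities of Accelerated Gradient Descent, NeurIPS, 2021.

[16] A. Attia, T. Koren, Uniform Stability for First-Order Empirical Risk Minimization, COLT, 2022.

[17] L. Zhang, J. Yang, A. Karbasi, N. He, Optimal Guarantees for Algorithmic Reproducibility and Gradient Complexity in Convex Optimization, NeurIPS, 2023.

[18] A.S. Nemirovsky, Information-Based Complexity of Linear Operator Equations, J. Complexity 8 (1992), 153–175.

[19] P. Jain, S.M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford, Accelerating Stochastic Gradient Descent for Least Squares Regression, COLT, 2018.

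[20] C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas, Gradient Descent Is Optimal under Lower Restricted Secant Inequality and Upper Error Bound, NeurIPS, 2022.

[21] L. Lessard, P. Seiler, Direct Synthesis of Iterative Algorithms with Bounds on Achievable Worst-Case Convergence Rate, American Control Conference, 2020.

[22] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
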